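# When Finite Data Outruns Infinite Data in Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on the population distribution is usually treated as an ideal that a model trained on a sample can at best match. Yet neural networks sometimes reach a low test error in fewer steps when they are given less data. It is natural to ask whether this can happen without feature learning, and how large the effect can be.

In this paper, we answer both questions for gradient flow on kernel least squares, with an arbitrary bounded kernel and data distribution. For dot product kernels and uniform data on the sphere, the *Oracle World* (training on the population) is never behind the *Empirical World* (training on a sample). In general it can be far behind. The largest possible speed-up to accuracy $\varepsilon$ is of order $1/(\sqrt\varepsilon\log(1/\varepsilon))$, and we find its leading constant. For rates of convergence there is a threshold at $t^{-2}$. A slower oracle power law cannot be improved in a sustained way, whereas every faster one is compatible with an empirical test error of $\exp(-t^{1/2-o(1)})$. Along a sequence of times, an oracle exponent $s\in(1,2)$ can be improved to $s/(2-s)$ and no further. Any fixed amount of label noise removes all gains in the exponent.

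## 1 Introduction

One way to study generalization is to run the same optimizer twice, once on a finite sample and once on the population. Nakkiran et al. (2020) observed that for deep networks the two test errors remain close for a long time, a phenomenon they called the deep bootstrap. Ghosh, Mei and Yu (2021) proved a version of it for high-dimensional kernel regression. In their three stages of learning, the empirical test error follows the oracle error, continues to follow it while the training error vanishes, and is finally left behind.

This picture suggests that the oracle curve is a floor for the empirical test curve. The three-stage theorems do not prove this, since they hold up to additive $o(1)$ terms and under spectral assumptions. Nor does it follow from an information argument. The oracle knows the whole distribution, but it must still follow gradient flow, and the sample might define a better conditioned problem.

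We therefore ask whether the empirical world can have a smaller expected test error than the oracle world at the same training time, and by how much.

### 1.1 The race between the two worlds

Informally, our results are the following.

- **Symmetric data.** For dot product kernels and uniform data on the sphere, the oracle is never behind. If one input is given probability $1/2$, the empirical world can be faster by a factor exceeding every power of the dimension (Theorem 1).
- **A given accuracy.** Suppose the empirical world reaches relative error $\varepsilon'\ll\varepsilon$ at time $t$. Then the oracle reaches relative error $\varepsilon$ by time $(1+o(1))\,t/(e\sqrt\varepsilon\log(1/\varepsilon'))$. This is sharp, including the constant $1/e$ (Theorem 2).
- **Rates.** Suppose the oracle error is of order $t^{-s}$. The table gives the best exponent $\gamma$ for which the empirical test error can be $t^{-\gamma+o(1)}$ or smaller (Theorems 3–5).

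| | $0<s\le1$ | $1<s<2$ | $s=2$ | $s>2$ |
|---|---|---|---|---|
| No noise, all large $t$, sample size nondecreasing in $t$ | $s$ | $s$ | $2$ | $\infty$ |
| No noise, along a sequence of times | $s$ | $s/(2-s)$ | $\infty$ | $\infty$ |
| With noise, in either sense | $s$ | $s$ | $2$ | $s$ |

The gains come from the mechanism behind the second stage of Ghosh, Mei and Yu. The high-degree part of the kernel acts on a sample like a multiple of the identity, so the empirical flow has no very slow directions. It quickly reaches the projection of the target onto the span of the sample. If the target lies in that span, learning is complete. In the oracle world the same part of the kernel produces tiny eigenvalues, and the target can have enough weight on them to make convergence slow.

Section 2 discusses related work, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

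## 2 Related Literature

The closest work is Ghosh, Mei and Yu (2021), whose two flows we study. Simon et al. (2021) give another account of the deep bootstrap through ridge regression. Classical analyses of early stopping (Yao et al., 2007) bound the empirical error from above by a population term and a sampling term. We need the reverse direction. Instance-wise lower bounds on the bias are known for ridge regression (Tsigler and Bartlett, 2023) and gradient descent (Wu et al., 2025). They use a sign symmetry of the features or of a prior on the target to cancel cross terms. Theorem 1(a) uses rotations in the same way. Our other lower bounds need no symmetry or independence of the features.

Faster learning from repeated data has been observed by Charton and Kempe (2024) and proved in feature learning settings by Dandi et al. (2024). Liu et al. (2026) show that it persists for full-batch training and explain it by the relative growth of the layers. In least squares, multiple passes can improve the error attainable from a given sample (Pillaud-Vivien et al., 2018). Here the features are fixed and the competitor has exact population gradients. To our knowledge, neither the size of the possible advantage nor the thresholds in the table were known.

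Theorem 3(a) infers regularity of the target from a convergence rate. Such converse results are known for deterministic regularization (Neubauer, 1997) and for approximation with Sobolev kernels on quasi-uniform points (Wenzel, 2026). Wenzel also turns expansion coefficients into an $L^2$ density, as we do in Lemma 1(a). The range of the kernel operator, which marks our threshold, is the classical superconvergence space of Schaback (1999). In our setting the points are random, the kernel is arbitrary, and the rate is measured in training time.

## 3 Results

### 3.1 Problem setup

A *problem* consists of a probability measure $\nu$ on a space $\mathcal X$, a kernel $H$, a nonzero target $f\in L^2(\nu)$, and a noise level $\sigma\ge0$. We assume only that $H(x,x')=\langle\phi(x),\phi(x')\rangle$ for a measurable map $\phi$ into a separable Hilbert space $\mathcal W$, with $\kappa=\sup_xH(x,x)<\infty$.

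The data are $x_i\sim_{iid}\nu$ and $y_i=f(x_i)+\sigma Z_i$ for $i\le n$, with independent standard Gaussian $Z_i$. Let $\mathbb H$ be the integral operator of $H$ on $L^2(\nu)$. The oracle and empirical models start from zero and solve
$$
\frac{d}{dt}f^{\rm or}_t=\mathbb H(f-f^{\rm or}_t),\qquad 
\frac{d}{dt}\hat f_t=\frac1n\sum_{i=1}^nH(\cdot,x_i)\,(y_i-\hat f_t(x_i)).
$$
We measure test errors in excess of $\sigma^2$ and write
$$
\mathcal E^{\rm or}(t)=\|f^{\rm or}_t-f\|_{L^2}^2=\|e^{-t\mathbb H}f\|_{L^2}^2,\qquad 
\mathcal E_n(t)=\mathbb E\|\hat f_t-f\|_{L^2}^2,\qquad 
\mathcal E_*(t)=\inf_{n\ge1}\mathcal E_n(t).
$$
As $n\to\infty$, $\mathcal E_n\to\mathcal E^{\rm or}$ uniformly on bounded time intervals (Appendix A.1). Hence $\mathcal E_*\le\mathcal E^{\rm or}$, and the question is how much smaller $\mathcal E_*$ can be.

An *oracle curve* is a function that equals $\mathcal E^{\rm or}$ for some problem. A *schedule* is a nondecreasing integer-valued function $n(t)\ge1$. Thus $\mathcal E_{n(t)}(t)$ is the error of a run of length $t$ on one sample of size $n(t)$. Constants $c,C>0$ may change from line to line and never depend on $n$, $t$ or the dimension $d$.

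### 3.2 Dot Product Kernels

We begin with $H(x,x')=h(\langle x,x'\rangle/d)$ on $\mathbb S^{d-1}(\sqrt d)$, where $d\ge3$.

**Theorem 1 (Dot Product Kernels).**

(a) *(Uniform data.) If $\nu$ is uniform, then $\mathcal E_n(t)\ge\mathcal E^{\rm or}(t)$ for all $f,\sigma,n,d$ and $t$.*

(b) *(One repeated input.) Fix $h(u)=\sum_{j\ge0}h_ju^j$ with all $h_j>0$ and $h(1)<\infty$. Let $\nu=\frac12\mathrm{Unif}+\frac12\delta_{x_0}$, $f=H(\cdot,x_0)$ and $\sigma=0$. For every integer $k\ge1$ there is $c_k>0$ such that, for all large $d$,*
$$
\mathcal E^{\rm or}(d^k)\ge c_k\,d^{-3k}.
$$
*In contrast, $n=\lceil\log^2d\rceil$ samples give $\mathcal E_n(t)\le Ce^{-c\log^2d}$ for all $t\ge\log^4d$.*

Part (a) makes the ordering of the oracle and test curves exact in the first setting of Ghosh, Mei and Yu. Part (b), which covers the Gaussian kernel, shows that this ordering depends on the data distribution. In polylogarithmic time the empirical world reaches an accuracy that the oracle does not reach in polynomial time.

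### 3.3 Speed-up at a Given Accuracy

The errors in Theorem 1(b) are small. Our next result shows that a large speed-up is only possible at a small error, and gives the exact trade-off. Define
$$
\tau^{\rm or}(\varepsilon)=\inf\{t:\mathcal E^{\rm or}(t)\le\varepsilon\|f\|_{L^2}^2\},\qquad 
\tau_n(\varepsilon)=\inf\{t:\mathcal E_n(t)\le\varepsilon\|f\|_{L^2}^2\}.
$$
For $0<\varepsilon'<\varepsilon<1$, let $\mathsf{Sp}_\sigma(\varepsilon,\varepsilon')$ be the supremum of $\tau^{\rm or}(\varepsilon)/\tau_n(\varepsilon')$ over all problems with noise level $\sigma$ and all $n$ with $\tau_n(\varepsilon')<\infty$. This ratio is unchanged when the kernel is rescaled.

**Theorem 2 (Largest Speed-up).** *For every $\sigma\ge0$, as $\varepsilon\to0$ and uniformly in $\varepsilon'\in(0,\varepsilon)$,*
$$
\frac{1}{e\sqrt\varepsilon\,\log(1/\varepsilon')}\ \le\ \mathsf{Sp}_\sigma(\varepsilon,\varepsilon')\ \le\ \frac{1+o(1)}{e(\sqrt\varepsilon-\sqrt{\varepsilon'})\log(1/\varepsilon')}.
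$$

The two sides have the same order when $\varepsilon'\le\varepsilon/2$. They are asymptotically equal when $\varepsilon'=o(\varepsilon)$.

### 3.4 Rates of Convergence

The extremal problem in Theorem 2 depends on the accuracy. We now fix the problem and let $t\to\infty$.

**Theorem 3 (Sustained Gains).**

(a) *(Below the threshold.) Let $0<s<2$. For every problem and every schedule, $\mathcal E_{n(t)}(t)=O(t^{-s})$ implies $\mathcal E^{\rm or}(t)=O(t^{-s})$.*

(b) *(Above the threshold.) For an oracle curve $\mathcal E$, the following are equivalent.*

  (i) $\int_0^\infty t\,\mathcal E(t)\,dt<\infty$.

  (ii) *Some problem with $\mathcal E^{\rm or}=\mathcal E$ has $\mathcal E_{n(t)}(t)=O(t^{-s})$ for some schedule and some $s>2$.*

  (iii) *Some noiseless problem with $\mathcal E^{\rm or}=\mathcal E$ has*
$$
\mathcal E_{\lceil\sqrt t\rceil}(t)\le C\exp\big(-c\sqrt t/\log^2t\big)\qquad\text{for all }t\ge2 .
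$$

Condition (i) says that $f$ lies in the range of $\mathbb H$. Once it holds, the oracle curve imposes no polynomial limit on the empirical world.

Part (a) leaves room for gains at particular training times. These have a different threshold.

**Theorem 4 (Gains Along a Sequence of Times).** *Let $\mathcal E$ be an oracle curve with $\mathcal E(t)\asymp t^{-s}$ as $t\to\infty$.*

(a) *(Lower bound.) Every problem with $\mathcal E^{\rm or}=\mathcal E$ satisfies, for large $t$,*
$$
\mathcal E_*(t)\ \ge\ c\cdot\begin{cases}t^{-s}&\text{if }0<s<1,\\ (t\log t)^{-1}&\text{if }s=1,\\ t^{-s/(2-s)}&\text{if }1<s<2.\end{cases}
$$

(b) *(Sharpness.) If $1<s\le2$, there are a noiseless problem with $\mathcal E^{\rm or}=\mathcal E$ and times $t_j\to\infty$ such that*
$$
\mathcal E_*(t_j)\le t_j^{-s/(2-s)}(\log t_j)^C\quad\text{if }s<2,\qquad\quad 
\mathcal E_*(t_j)\le\exp(-t_j^{1/11})\quad\text{if }s=2 .
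$$

**Theorem 5 (Label Noise).** *If $\sigma>0$ and $\mathcal E^{\rm or}(t)=O(t^{-s})$ for some $s>1$, then $\mathcal E_*(t)/\mathcal E^{\rm or}(t)\to1$ as $t\to\infty$.*

Oracle curves of order $t^{-s}$ exist for every $s>0$, for example $\sum_{k\ge1}2^{-ks}\exp(-2^{1-k}t)$. A rapidly growing schedule always attains the oracle exponent. Theorems 3–5 therefore give the table in Section 1.1.

**Remark 1 (Discrete Time and Acceleration).** The separation in Theorem 3(b) survives discretization, even if the oracle uses a better first-order method. There is a fixed problem on which $k$ steps of gradient descent on $\lceil\sqrt k\rceil$ samples give error at most $C\exp(-c\sqrt k/\log^2k)$. On the same problem, $k$ oracle steps give error at least $ck^{-24}$ for every method whose iterates stay in the span of past gradients. This includes momentum and conjugate gradients. The proof is in Appendix C.6.

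**Remark 2 (Moment Conditions).** In the problem constructed for Theorem 3(b), Khintchine's inequality gives $\|g\|_{L^p}\le\sqrt{2p}\,\|g\|_{L^2}$ for all $p\ge2$ and all $g$ in the RKHS. Thus hypercontractivity, or even sub-Gaussianity of the features, cannot replace the symmetry in Theorem 1(a).

## 4 Summary and Discussion

We determined how far kernel gradient flow on a sample can get ahead of the same flow on the population. The oracle curve is an exact floor for dot product kernels with uniform data. It is a floor for the exponent when labels are noisy or when $s\le1$. Outside these cases, a finite sample can improve the exponent or give stretched exponential convergence.

Our fast examples are special. They have repeated inputs, and their targets lie in or near the span of a small sample. We do not claim that this explains the speed-ups seen in neural networks. We also leave open whether the power $1/2$ in Theorem 3(b) is optimal for power-law oracle curves, and whether non-monotone sample sizes can sustain part of the gain in Theorem 4.

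## References

- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- F. Charton and J. Kempe. Emergent properties with repeated examples. Preprint, 2024.
- Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová and F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks. *ICML*, 2024.
- N. Ghosh, S. Mei and B. Yu. The three stages of learning dynamics in high-dimensional kernel methods. arXiv:2111.07167, 2021.
- J. Liu, E. Edelman, S. Goel and B. Liu. Less data, faster training: repeating smaller datasets speeds up learning via sampling biases. arXiv:2605.20314, 2026.
- P. Nakkiran, B. Neyshabur and H. Sedghi. The deep bootstrap framework: good online learners are good offline generalizers. arXiv:2010.08127, 2020.
- A. Neubauer. On converse and saturation results for Tikhonov regularization of linear ill-posed problems. *SIAM J. Numer. Anal.*, 1997.
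- L. Pillaud-Vivien, A. Rudi and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*, 2018.
- R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.*, 1999.
- J. B. Simon, M. Dickens, D. Karkada and M. R. DeWeese. The eigenlearning framework. arXiv:2110.03922, 2021.
- A. Tsigler and P. L. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- T. Wenzel. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808, 2026.
- J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.
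- Y. Yao, L. Rosasco and A. Caponnetto. On early stopping in gradient descent learning. *Constr. Approx.*, 2007.

## Appendix A. General Bounds

### A.1 Preliminaries

Unmarked norms and inner products are those of $\mathcal W$. Let
$$
\Sigma=\mathbb E[\phi(x)\otimes\phi(x)],\qquad \hat\Sigma=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i),\qquad \|\theta\|_\Sigma^2=\langle\theta,\Sigma\theta\rangle .
$$
The operators $\mathbb H,\Sigma,\hat\Sigma$ are positive semidefinite with trace at most $\kappa$. Give $\mathbb R^n$ the inner product $\langle a,b\rangle_n=\frac1n\sum_ia_ib_i$, and let $S\theta=(\langle\theta,\phi(x_i)\rangle)_{i\le n}$. Then $S^*S=\hat\Sigma$ and $SS^*=K:=(H(x_i,x_j)/n)_{i,j}$.

Let $q(u)=(1-e^{-u})/u$, with $q(0)=1$. The function $e^uq(u)$ is increasing, and $e^{-u}\le q(u)\le\min\{1,1/u\}$. In particular $uq(u)^2\le1$.

The empirical model is $\hat f_t=\langle\hat\theta_t,\phi\rangle$. Its coefficients $a$, parameter $\hat\theta_t$ and training residual $r$ are
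$$
a=t\,q(tK)y,\qquad \hat\theta_t=S^*a=t\,q(t\hat\Sigma)S^*y,\qquad r=y-Ka=e^{-tK}y .
$$
Likewise $f^{\rm or}_t=\langle\theta^{\rm or}_t,\phi\rangle$, where
$$
\theta^{\rm or}_t=t\,q(t\Sigma)\int f\phi\,d\nu=\int\big(t\,q(t\mathbb H)f\big)\phi\,d\nu .
$$
As $n\to\infty$, we have $S^*y\to\int f\phi\,d\nu$ and $\hat\Sigma\to\Sigma$ in mean square. Moreover $\|tq(t\hat\Sigma)-tq(t\Sigma)\|_{\rm op}\le t^2\|\hat\Sigma-\Sigma\|_{\rm op}$. Hence $\mathcal E_n\to\mathcal E^{\rm or}$ uniformly on bounded intervals.

If $f=\langle\theta,\phi\rangle$ and $\sigma=0$, then
$$
\mathcal E^{\rm or}(t)=\|e^{-t\Sigma}\theta\|_\Sigma^2,\qquad 
\|\hat f_t-f\|_{L^2}^2=\|e^{-t\hat\Sigma}\theta\|_\Sigma^2\le\kappa\|\theta\|^2. \tag{1}
$$

Finally, $\hat f_t=\sum_iy_i\ell_i$ for functions $\ell_i$ that depend only on $t$ and the covariates. Therefore
$$
\mathcal E_n(t)=\mathcal E_n(t)\big|_{\sigma=0}+\sigma^2\,\mathbb E\sum_i\|\ell_i\|_{L^2}^2, \tag{2}
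$$
and the mean model $\bar f_t=\mathbb E\hat f_t$ does not depend on $\sigma$. Lower bounds on $\mathcal E_n$ proved for $\sigma=0$ thus hold for every $\sigma$. By Jensen's inequality, $\|f-\bar f_t\|_{L^2}^2\le\mathcal E_n(t)$.

### A.2 Auxiliary Lemmas

In this subsection $\sigma=0$. Define
$$
\bar a(x)=\mathbb E[a_1\mid x_1=x],\qquad A_n(t)=(\mathbb E\|a\|_n^2)^{1/2},\qquad I(t)=\int_0^t\mathcal E^{\rm or}(u)\,du .
$$

**Lemma 1 (Coefficient Bounds).** *For all $n\ge1$ and $t,T>0$, the following hold.*

(a) *We have $\bar f_t=\mathbb H\bar a$, and $\|\bar a-\beta f\|_{L^2}^2\le\mathbb E\|a-\beta y\|_n^2$ for every $\beta\in\mathbb R$. Consequently,*
$$
\sqrt{\mathcal E^{\rm or}(T)}\le\sqrt{\mathcal E_n(t)}+\frac{A_n(t)}{eT}. \tag{3}
$$

(b) $t\,\mathbb E\|r\|_n^2\le\mathbb E\langle a,r\rangle_n\le A_n(t)\sqrt{\mathcal E_n(t)}$.

(c) $A_n(t)\le e\sqrt{tI(t)}$.

*Proof.* (a) By exchangeability, $\mathbb E\hat\theta_t=\mathbb E[a_1\phi(x_1)]=\int\bar a\phi\,d\nu$, which gives $\bar f_t=\mathbb H\bar a$. The second claim is the conditional Jensen inequality for $a_1-\beta y_1$. To obtain (3), apply $e^{-T\mathbb H}$ to $f=(f-\bar f_t)+\mathbb H\bar a$ and use $\lambda e^{-T\lambda}\le1/(eT)$.

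(b) The first inequality follows from $q(u)\ge e^{-u}$. For the second, note that $\langle a,r\rangle_n=\langle a,y\rangle_n-\|\hat\theta_t\|^2$. We have
$$
\mathbb E\langle a,y\rangle_n=\langle\bar a,f\rangle_{L^2},\qquad 
\mathbb E\|\hat\theta_t\|^2\ge\|\mathbb E\hat\theta_t\|^2=\langle\bar a,\bar f_t\rangle_{L^2}.
$$
Thus $\mathbb E\langle a,r\rangle_n\le\langle\bar a,f-\bar f_t\rangle_{L^2}$, and the Cauchy–Schwarz inequality finishes the proof.

(c) Since $uq(u)^2\le2q(2u)$,
$$
\|\theta^{\rm or}_t\|^2=t^2\langle f,\mathbb H\,q(t\mathbb H)^2f\rangle_{L^2}\le2t\langle f,q(2t\mathbb H)f\rangle_{L^2}=2I(t).
$$
Also $\|tq(tK)S\|_{\rm op}\le\sqrt t$, so
$$
\|a\|_n\le\sqrt t\,\|\theta^{\rm or}_t\|+t\,\|y-S\theta^{\rm or}_t\|_n .
$$
The last norm has mean square $\mathcal E^{\rm or}(t)\le I(t)/t$. Hence $A_n(t)\le(\sqrt2+1)\sqrt{tI(t)}$. ∎

The next lemma compares runs with different sample sizes. It is the source of the threshold at $t^{-2}$.

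**Lemma 2 (More Data and Twice the Time).** *If $N\ge n$, then*
$$
\sqrt{A_N(2t)}\le\sqrt{A_n(t)}+\sqrt{2t}\;\mathcal E_n(t)^{1/4}.
$$

*Proof.* Write $A=A_n(t)$ and $\delta=\sqrt{\mathcal E_n(t)}$. Draw $N$ samples and an independent uniform subset $J\subseteq[N]$ of size $n$. Let $\hat f^J$ be the model trained on $J$ for time $t$, with coefficients $a^J$. Averaging over $J$ alone gives
$$
\tilde f:=\mathbb E_J\hat f^J=\frac1N\sum_{i=1}^N\tilde a_iH(\cdot,x_i),\qquad \tilde a_i=\mathbb E_J[a_i^J\mid i\in J].
$$
By Jensen's inequality, $\mathbb E\|\tilde a\|_N^2\le A^2$.

Let $\tilde r_i=y_i-\tilde f(x_i)$. The point $x_i$ is a training point of $\hat f^J$ if $i\in J$, and an independent test point otherwise. Jensen's inequality and Lemma 1(b) therefore give
$$
\mathbb E\|\tilde r\|_N^2\le\max\{A\delta/t,\ \delta^2\}.
$$

Let $K$ now denote the normalized kernel matrix of all $N$ points, so that $y=K\tilde a+\tilde r$. The coefficients of the full run at time $2t$ are
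$$
2t\,q(2tK)y=(\mathrm{Id}-e^{-2tK})\tilde a+2t\,q(2tK)\tilde r .
$$
It follows that $A_N(2t)\le A+2\sqrt{At\delta}+2t\delta\le(\sqrt A+\sqrt{2t\delta})^2$. ∎

## Appendix B. Problems with a Prescribed Oracle Curve

### B.1 Construction

By the spectral theorem, an oracle curve that tends to zero has the form
$$
\mathcal E(t)=\sum_kf_k^2e^{-2t\lambda_k},\qquad f_k\ne0,\quad\lambda_k>0,\quad\sum_k\lambda_k<\infty .
$$
Integrating gives
$$
\sum_k\frac{f_k^2}{\lambda_k}=2\int_0^\infty\mathcal E(t)\,dt,\qquad 
\sum_k\frac{f_k^2}{\lambda_k^2}=4\int_0^\infty t\,\mathcal E(t)\,dt. \tag{4}
$$
Assume that the first sum is finite. Put $\Lambda=\mathrm{diag}(\lambda_k)$ and $\theta=(f_k/\sqrt{\lambda_k})_k\in\ell^2$.

Choose a partition of the indices into nonempty blocks $J_1,J_2,\dots$ such that each $W_j=\sum_{k\in J_j}f_k^2/\lambda_k^2$ is finite. Choose masses $p_j>0$ with $p_0:=1-\sum_{j\ge1}p_j\ge1/2$. Let $\theta^{(j)}$ be the restriction of $\theta$ to $J_j$, and let $v_j=\theta^{(j)}/\sqrt{W_j}$. The vectors $\Lambda^{-1/2}v_j$ are orthonormal, so
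$$
\Gamma=\frac1{p_0}\Big(\Lambda-\sum_{j\ge1}p_j\,v_j\otimes v_j\Big)\quad\text{satisfies}\quad0\preceq\Gamma\preceq2\Lambda .
$$
Let $(\gamma_k,u_k)$ be the eigenpairs of $\Gamma$. With independent uniform signs $\epsilon_k,\epsilon_k'$, define
$$
\zeta=\sum_k\epsilon_k\sqrt{\gamma_k}\,u_k,\qquad 
\omega=\Big(\frac{\epsilon'_k}{\sqrt k\,\log(k+1)}\Big)_{k\ge1}\in\ell^2 .
$$

The input $x\in\ell^2\oplus\ell^2$ equals the *atom* $(v_j,0)$ with probability $p_j$, and is a *bulk point* $(\zeta,\omega)$ with probability $p_0$. We identify $v$ with $(v,0)$, and take $\phi(x)=x$, $f(x)=\langle\theta,x\rangle$ and $\sigma=0$.

The kernel is bounded, with $\kappa\le2\operatorname{Tr}\Lambda+\|\omega\|^2$. The covariance is $\Sigma=\Lambda\oplus p_0\mathbb E[\omega\otimes\omega]$. By (1), the oracle curve is exactly $\mathcal E$ for every choice of blocks and masses.

### B.2 The Empirical Spectrum

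Let $D_n=n\log^2(n+1)$, and let $\Pi$ be the orthogonal projection onto the span of the sample.

**Lemma 3 (No Slow Directions).** *There is an event $\Omega_n$ of probability at least $1-2e^{-n}$ on which the following holds. Suppose the atoms in the sample are exactly $v_1,\dots,v_j$, with empirical frequencies $\hat p_i$. Let $m=\min_{i\le j}\hat p_i\|v_i\|^2$. Then, with constants depending only on $\kappa$:*

(a) *every nonzero eigenvalue of $\hat\Sigma$ is at least $cm/D_n$;*

(b) *$\|\Pi\theta'\|^2\le CD_n\langle\theta',\hat\Sigma\theta'\rangle$ for every $\theta'$ orthogonal to $v_1,\dots,v_j$.*

*Proof.* We use the following case of Vershynin (2012, Theorem 5.39). An $M\times n'$ matrix of independent uniform signs has smallest singular value at least $\sqrt M-C\sqrt{n'}-u$ with probability at least $1-2e^{-cu^2}$, where $c,C$ are absolute constants.

Condition on which samples are bulk points, and denote these by $x_l=(\zeta_l,\omega_l)$. Apply the bound to the signs in the first $M=C'n$ coordinates of the $\omega_l$, with $C'$ a large integer. With probability at least $1-2e^{-n}$, the smallest singular value is at least $\sqrt M/2$. On this event $\Omega_n$, writing $|\cdot|$ for the Euclidean norm,
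$$
\Big\|\sum_lb'_l\omega_l\Big\|^2\ge\frac{|b'|^2}{4\log^2(M+1)}\qquad\text{for all }b'.
$$

We can write $\hat\Sigma=FF^*$, where
$$
F(b,b')=\sum_{i\le j}b_i\sqrt{\hat p_i}\,v_i+\frac1{\sqrt n}\sum_lb'_lx_l .
$$
Let $z=F(b,b')$. Its component in the second copy of $\ell^2$ shows that $|b'|^2\le CD_n\|z\|^2$. Since the $v_i$ are orthogonal, $\sqrt m\,|b|\le\|z\|+\sqrt\kappa\,|b'|$. Together with $m\le\kappa$, these bounds give
$$
|b|^2+|b'|^2\le CD_n\|z\|^2/m .
$$
Thus $F^*F\succeq(cm/D_n)\,\mathrm{Id}$, which proves (a).

For (b), take any $z=F(b,b')$ in the span of the sample. Then
$$
\langle\theta',z\rangle^2=\Big(\frac1{\sqrt n}\sum_lb'_l\langle\theta',x_l\rangle\Big)^2\le|b'|^2\langle\theta',\hat\Sigma\theta'\rangle\le CD_n\|z\|^2\langle\theta',\hat\Sigma\theta'\rangle .
$$
Choosing $z=\Pi\theta'$ proves the claim. ∎

## Appendix C. Proofs of the Main Results

### C.1 Dot Product Kernels – Proof of Theorem 1

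Let $V_j$ be the space of spherical harmonics of degree $j$, and let $B(d,j)=\dim V_j$. Let $\xi_j$ be the eigenvalue of the kernel on $V_j$ under the uniform measure.

**Part (a).** The map $f\mapsto f-\bar f_t$ is linear and bounded on $L^2$, and it commutes with the orthogonal group. By Schur's lemma it acts on each $V_j$ as a scalar $m_j$. We claim that $m_j\ge e^{-t\xi_j}$.

If $\xi_j=0$, then $\bar f_t=\mathbb H\bar a$ is orthogonal to $V_j$, so $m_j=1$. Otherwise take a unit vector $Y\in V_j$ and set $\theta=\xi_j^{-1/2}\int Y\phi\,d\nu$. Then $\|\theta\|=1$, $\Sigma\theta=\xi_j\theta$ and $\langle\theta,\phi\rangle=\sqrt{\xi_j}\,Y$. Using this function as the target gives
$$
m_j=\xi_j^{-1}\,\mathbb E\langle\theta,\Sigma e^{-t\hat\Sigma}\theta\rangle=\mathbb E\langle\theta,e^{-t\hat\Sigma}\theta\rangle\ge\exp\big(-t\,\mathbb E\langle\theta,\hat\Sigma\theta\rangle\big)=e^{-t\xi_j}.
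$$
The inequality is Jensen's, applied to the averaged spectral measure of $\theta$ under $\hat\Sigma$. Hence, for every $f$,
$$
\mathcal E_n(t)\ge\|f-\bar f_t\|_{L^2}^2\ge\|e^{-t\mathbb H}f\|_{L^2}^2 .
$$

**Part (b), Oracle World.** Take $\mathcal W$ to be the RKHS and $\theta=H(\cdot,x_0)$. Then $\Sigma=\frac12(\Lambda+\theta\otimes\theta)$, where $\Lambda$ acts as $\xi_j$ on $V_j$. The component of $\theta$ in $V_j$ has squared norm $b_j=\xi_jB(d,j)$, and $\sum_jb_j=h(1)$.

For each fixed $j$, we have $b_j\to h_j$ as $d\to\infty$. Indeed, $u^l$ is a convex combination of the Gegenbauer polynomials of degree at most $l$, normalized to equal one at $u=1$, and the weight on degree $l$ tends to one. Dominated convergence gives the claim. Thus $\xi_j\asymp d^{-j}$. Since $B(d,j)$ increases with $j$, we also have $\sup_{j>k}\xi_j\le h(1)/B(d,k+1)=o(\xi_k)$.

It follows that, locally uniformly in $z\in(0,1)$,
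$$
G_d(z):=\sum_{j\ge0}\frac{b_j}{z-\xi_j/\xi_k}\ \longrightarrow\ \frac{\sum_{j>k}h_j}{z}-\frac{h_k}{1-z}.
$$
The limit changes sign and $\xi_k\to0$. So for large $d$, the equation $G_d(z)=\xi_k$ has a solution $z$ in a fixed compact subinterval of $(0,1)$.

Put $w=(z\xi_k-\Lambda)^{-1}\theta$. Then $\langle\theta,w\rangle=1$, $\Sigma w=\frac12z\xi_kw$ and $\|w\|^2\le C\xi_k^{-2}$. Keeping only this eigenvector in (1) gives
$$
\mathcal E^{\rm or}(T)\ge\frac{z\xi_k}{2}\cdot\frac{e^{-Tz\xi_k}}{\|w\|^2}\ge c\,\xi_k^3\,e^{-T\xi_k},
$$
with constants depending on $h$ and $k$. Now take $T=d^k$.

**Part (b), Empirical World.** A uniform point $x$ satisfies $\mathbb P(|\langle x,x'\rangle|/d>d^{-1/4})\le2e^{-\sqrt d/2}$ for each fixed $x'$. Therefore, outside an event of probability at most $2^{-n}+(n+1)^2e^{-\sqrt d/2}$, the sample contains $x_0$ and its distinct points satisfy $|\langle x,x'\rangle|/d\le d^{-1/4}$.

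On this event, the Gram matrix of the distinct points is within $n\,h(1)d^{-1/4}=o(1)$ in operator norm of $(h(1)-h(0))\,\mathrm{Id}+h(0)\mathbf 1\mathbf 1^{\mathsf T}$. Its eigenvalues are thus at least $c$. Repeating a point increases $n\hat\Sigma$ without changing its range, so the nonzero eigenvalues of $\hat\Sigma$ are at least $c/n$. Since $\theta$ lies in the range of $\hat\Sigma$, equation (1) gives
$$
\mathcal E_n(t)\le h(1)^2\big(e^{-2ct/n}+2^{-n}+(n+1)^2e^{-\sqrt d/2}\big).
$$
The claim follows from the choices of $n$ and $t$. ∎

### C.2 Largest Speed-up – Proof of Theorem 2

**Upper bound.** By (2) and linearity, we may assume $\sigma=0$ and $\|f\|_{L^2}=1$. Suppose $\mathcal E_n(t)\le\varepsilon'$, and set
$$
\delta=\sqrt{\varepsilon'},\qquad L=\log(1/\delta),\qquad U=L-\log L,\qquad \beta=\frac t{2U}.
$$
As $\varepsilon\to0$, we have $L\to\infty$ uniformly in $\varepsilon'$. In particular we may assume $L\ge1$.

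Define a probability measure $\mu$ on $[0,\infty)$ by $\int g\,d\mu=\mathbb E\langle y,g(tK)y\rangle_n$. Let $\alpha=A_n(t)/t=(\int q^2d\mu)^{1/2}$. Lemma 1(b) says that $\int q(u)e^{-u}d\mu\le\alpha\delta$. For $u\le U$ we have $e^uq(u)\le e^U/U$, so
$$
\int_{u\le U}q^2\,d\mu\le\frac{e^U}{U}\,\alpha\delta=\frac{\alpha}{UL}.
$$
For $u>U$ we have $0\le q(u)\le1/U$. Hence $(\alpha U)^2\le1+\alpha U$, which gives $\alpha\le2/U$.

Next we integrate the pointwise bound
$$
\Big(q(u)-\frac1{2U}\Big)^2\le\frac1{4U^2}+q(u)^2\,\mathbf 1_{u\le U}.
$$
Lemma 1(a) then yields
$$
\|\bar a-\beta f\|_{L^2}\le\beta\sqrt{1+8/L},\qquad\|\bar a\|_{L^2}\le4\beta .
$$

Let $g=f-\mathbb H\bar a$, so that $\|g\|_{L^2}\le\delta$. We have the identity
$$
f=g+\mathbb H(\bar a-\beta f)+\beta\,\mathbb Hg+\beta\,\mathbb H^2\bar a .
$$
Apply $e^{-T\mathbb H}$, and use $\lambda e^{-T\lambda}\le1/(eT)$ and $\lambda^2e^{-T\lambda}\le4/(eT)^2$. With $z=\beta/(eT)$, this gives
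$$
\sqrt{\mathcal E^{\rm or}(T)}\le\delta+z\big(\sqrt{1+8/L}+\delta+16z\big).
$$

Let $\rho=\sqrt{1+8/L}+17\sqrt\varepsilon$, and choose $T$ so that $z=(\sqrt\varepsilon-\delta)/\rho$. Then $z\le\sqrt\varepsilon$, and the right side is at most $\sqrt\varepsilon$. Therefore
$$
\frac{\tau^{\rm or}(\varepsilon)}{t}\le\frac{\rho}{2Ue(\sqrt\varepsilon-\delta)}.
$$
Since $\rho\to1$ and $2U/\log(1/\varepsilon')\to1$, taking the infimum over admissible $t$ proves the upper bound.

**Lower bound.** Let $\lambda=2e\sqrt\varepsilon$, which is at most $1$ for small $\varepsilon$. Take unit vectors $v,w\in\mathbb R^2$ with $\langle v,w\rangle=1-\lambda$. For $n\ge2$ let $p=n^{-2}$. Let $\phi(x)$ equal $v/\sqrt{1-p}$ with probability $1-p$ and $w/\sqrt p$ with probability $p$. Take $f=\langle v,\phi\rangle$.

Then $\Sigma=v\otimes v+w\otimes w$ does not depend on $n$, and $1\le\|f\|_{L^2}^2\le2$. The vector $v-w$ is an eigenvector with eigenvalue $\lambda$, and the squared component of $v$ along it is $\lambda/2$. By (1),
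$$
\mathcal E^{\rm or}(1/\lambda)>\frac{\lambda^2}{2e^2}=2\varepsilon,\qquad\text{so}\qquad\tau^{\rm or}(\varepsilon)\ge1/\lambda .
$$

With probability at least $1-1/n$, the rare input is absent and $e^{-t\hat\Sigma}v=e^{-t/(1-p)}v$. In all cases the noiseless error is at most $\|\Sigma\|_{\rm op}\le2$. The noise contributes at most
$$
\frac{\sigma^2}{n}\,\|\Sigma\|_{\rm op}\,\mathbb E\operatorname{Tr}\big(t^2q(t\hat\Sigma)^2\hat\Sigma\big)\le\frac{4t\sigma^2}{n}.
$$
Thus $\mathcal E_n(t)\le e^{-2t}\|f\|_{L^2}^2+(2+4t\sigma^2)/n$. It follows that $\limsup_{n\to\infty}\tau_n(\varepsilon')\le\frac12\log(1/\varepsilon')$. Dividing the two bounds proves the claim. ∎

### C.3 Sustained Gains – Proof of Theorem 3

By (2) we may assume $\sigma=0$. Suppose that $\mathcal E_{n(t)}(t)=O(t^{-s})$ for some $s>0$, and write $A^{(k)}=A_{n(2^k)}(2^k)$. Since the schedule is nondecreasing, Lemma 2 gives
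$$
\sqrt{A^{(k)}}\le\sqrt{A^{(0)}}+C\sum_{j<k}2^{j(2-s)/4}. \tag{5}
$$

**Part (a).** If $s<2$, then (5) gives $A^{(k)}=O(2^{k(1-s/2)})$. Equation (3) with $T=t=2^k$ yields $\mathcal E^{\rm or}(2^k)=O(2^{-ks})$. The oracle curve is nonincreasing, so the bound extends to all large $t$.

**Part (b).** It is clear that (iii) implies (ii).

Assume (ii). Since $s>2$, the sequence $A^{(k)}$ is bounded by (5). The corresponding functions $\bar a^{(k)}$ are then bounded in $L^2$, and $\mathbb H\bar a^{(k)}\to f$. A weak limit point $w$ satisfies $f=\mathbb Hw$. Hence $\int_0^\infty t\,\mathcal E(t)\,dt\le\|w\|_{L^2}^2/4$, which is (i).

Assume (i). Both sums in (4) are finite, so we can use Appendix B.1 with a single block and $p_1=1/2$. By Hoeffding's inequality, $\hat p_1\ge1/4$ with probability at least $1-e^{-n/8}$. On the intersection of this event with $\Omega_n$, the vector $\theta=\sqrt{W_1}\,v_1$ lies in the range of $\hat\Sigma$. By Lemma 3(a), the nonzero eigenvalues of $\hat\Sigma$ are then at least $c/D_n$. Equation (1) gives
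$$
\mathcal E_n(t)\le\kappa\|\theta\|^2\big(e^{-2ct/D_n}+3e^{-n/8}\big). \tag{6}
$$
Taking $n=\lceil\sqrt t\rceil$ proves (iii). ∎

### C.4 Gains Along a Sequence of Times – Proof of Theorem 4

**Part (a).** Let $c_0>0$ satisfy $\sqrt{\mathcal E(T)}\ge c_0T^{-s/2}$ for $T\ge1$. By (2), (3) and Lemma 1(c), for every $n$ and $T\ge1$,
$$
\sqrt{\mathcal E_n(t)}\ge c_0T^{-s/2}-\frac{\sqrt{tI(t)}}{T}.
$$
For large $t$ we may take $T=(4tI(t)/c_0^2)^{1/(2-s)}$, which makes the second term half of the first. This gives
$$
\mathcal E_*(t)\ge c\,(tI(t))^{-s/(2-s)} .
$$
In the three cases, $tI(t)$ has order $t^{2-s}$, $t\log t$ and $t$ respectively.

**Part (b).** First let $1<s<2$. The first sum in (4) is finite, so Appendix B.1 applies. For all $T>0$,
$$
\sum_{\lambda_k\le1/T}f_k^2\le e^2\mathcal E(T)\le CT^{-s},\qquad 
\sum_{\lambda_k>1/T}\frac{f_k^2}{\lambda_k^2}\le CT^{2-s}. \tag{7}
$$
The second bound follows from the first by summing over the ranges $2^i/T<\lambda_k\le2^{i+1}/T$ for $i\ge0$.

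*Choice of blocks.* Set $T_0=0$, with $1/T_0=\infty$. We choose $T_1,T_2,\dots$ inductively, and put
$$
J_j=\{k:1/T_j<\lambda_k\le1/T_{j-1}\},\qquad p_1=\tfrac14,\qquad p_{j+1}=T_j^{-3}.
$$
At step $j$, take $T_j\ge\max\{3,2T_{j-1}\}$ so large that $J_j$ is nonempty and
$$
\log T_j\ge\max\Big\{j,\ 1/p_j,\ \max_{i\le j}\|\theta^{(i)}\|^{-2}\Big\}.
$$
This is possible because $\mathcal E$ does not decay exponentially, so there are arbitrarily small $\lambda_k$, and because $\|\theta^{(j)}\|$ is nondecreasing in $T_j$. The masses $p_j$ are decreasing and sum to at most $1/2$.

*A good sample.* Fix a large $j$, and write
$$
T=T_j,\qquad L=\log T,\qquad n=\lceil L^3\rceil,\qquad t=t_j=T^{2-s}L^{10}.
$$
Let $G$ be the event that $\Omega_n$ holds and the atoms in the sample are exactly $v_1,\dots,v_j$. Then
$$
\mathbb P(G^c)\le2e^{-n}+je^{-np_j}+2nT^{-3}\le CT^{-2}.
$$
By (7), $\|v_i\|^2=\|\theta^{(i)}\|^2/W_i\ge cT^{s-2}/L$ for $i\le j$. On $G$ we also have $\hat p_i\ge1/n$. Lemma 3(a) shows that the nonzero eigenvalues of $\hat\Sigma$ are then at least
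$$
\frac{cT^{s-2}}{nLD_n}\ge cT^{s-2}L^{-8}.
$$

*The error.* Let $\theta'=\sum_{i>j}\theta^{(i)}$. On $G$, the vector $\theta-\theta'$ lies in the span of the sample. Hence
$$
\|e^{-t\hat\Sigma}(\theta-\theta')\|_\Sigma\le Ce^{-cL^2}.
$$
The operator $\mathrm{Id}-e^{-t\hat\Sigma}$ is a contraction that vanishes on the orthogonal complement of that span. By Lemma 3(b), on $G$,
$$
\|e^{-t\hat\Sigma}\theta'\|_\Sigma^2\le2\|\theta'\|_\Sigma^2+2\kappa\|\Pi\theta'\|^2\le2\|\theta'\|_\Sigma^2+CD_n\langle\theta',\hat\Sigma\theta'\rangle .
$$
By (7), $\mathbb E\langle\theta',\hat\Sigma\theta'\rangle=\|\theta'\|_\Sigma^2\le CT^{-s}$. Using (1) on $G^c$, we obtain
$$
\mathcal E_n(t)\le C\big(e^{-cL^2}+D_nT^{-s}+T^{-2}\big)\le CL^4T^{-s}.
$$
Since $T=(t/L^{10})^{1/(2-s)}$ and $L\asymp\log t$, this is the claim.

If $s=2$, the second bound in (7) becomes $C\log T$ for $T\ge3$. The same argument with $t=L^{11}$ gives $\mathcal E_n(t)\le CL^4e^{-2L}\le\exp(-t^{1/11})$ for large $j$. ∎

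### C.5 Label Noise – Proof of Theorem 5

The oracle curve is integrable, so the first sum in (4) is finite. Hence $f=\langle\theta,\phi\rangle$ almost everywhere for some $\theta\in\mathcal W$.

*A small error requires a large sample.* By the Cauchy–Schwarz inequality and (2),
$$
\|\bar f_t\|_{L^2}^2\le\Big(\mathbb E\sum_i|f(x_i)|\,\|\ell_i\|_{L^2}\Big)^2\le n\,\|f\|_{L^2}^2\,\frac{\mathcal E_n(t)}{\sigma^2}.
$$
If $\mathcal E_n(t)\le\|f\|_{L^2}^2/4$, then $\|\bar f_t\|_{L^2}\ge\|f\|_{L^2}/2$, and therefore
$$
\frac1n\le\frac{4\,\mathcal E_n(t)}{\sigma^2}. \tag{8}
$$

*A large sample keeps the mean model near the oracle.* Since $\bar f_t$ does not depend on $\sigma$, we use noiseless labels in this step. The argument is a leave-one-out comparison, as in Bousquet and Elisseeff (2002).

Let $\theta^-_u$ solve the empirical flow with the term $i=1$ deleted and the factor $1/n$ retained. It is independent of $x_1$. The difference $\Delta_u=\hat\theta_u-\theta^-_u$ satisfies
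$$
\frac{d}{du}\Delta_u=-\Big(\frac1n\sum_{i\ge2}\phi(x_i)\otimes\phi(x_i)\Big)\Delta_u+\frac1n\,r_1(u)\,\phi(x_1).
$$
Hence $\|\Delta_u\|\le\frac{\sqrt\kappa}{n}\int_0^u|r_1(v)|\,dv$. Also
$$
\int_0^\infty\|r(v)\|_n^2\,dv=\int_0^\infty\langle\theta,\hat\Sigma e^{-2v\hat\Sigma}\theta\rangle\,dv\le\|\theta\|^2 .
$$
By the Cauchy–Schwarz inequality and exchangeability, $\mathbb E\|\Delta_u\|^2\le\kappa u\|\theta\|^2/n^2$.

Define
$$
g_u(x)=\big\langle\mathbb E[\hat\theta_u\mid x_1=x]-\mathbb E\hat\theta_u,\ \phi(x)\big\rangle=\big\langle\mathbb E[\Delta_u\mid x_1=x]-\mathbb E\Delta_u,\ \phi(x)\big\rangle .
$$
Then $\|g_u\|_{L^2}\le\kappa\sqrt u\,\|\theta\|/n$. Averaging the empirical flow gives $\frac d{du}\bar f_u=\mathbb H(f-\bar f_u-g_u)$. Subtracting the oracle equation and integrating, we find for $t\ge2$ that
$$
\|\bar f_t-f^{\rm or}_t\|_{L^2}=\Big\|\int_0^t\mathbb He^{-(t-u)\mathbb H}g_u\,du\Big\|_{L^2}\le\frac{C\sqrt t\,\log t}{n}. \tag{9}
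$$
Here we used $\|\mathbb He^{-v\mathbb H}\|_{\rm op}\le\min\{\kappa,1/v\}$.

*Conclusion.* Let $t$ be large, and consider any $n$ with $\mathcal E_n(t)\le\mathcal E^{\rm or}(t)$. By (8) and (9),
$$
\sqrt{\mathcal E^{\rm or}(t)}\le\sqrt{\mathcal E_n(t)}+C\sqrt t\,\log t\;\mathcal E_n(t)\le\sqrt{\mathcal E_n(t)}\,\Big(1+C\sqrt{t\,\mathcal E^{\rm or}(t)}\,\log t\Big).
$$
The last factor does not depend on $n$, and it tends to one because $s>1$. Together with $\mathcal E_*\le\mathcal E^{\rm or}$, this proves the theorem. ∎

### C.6 Discrete Time – Proof of Remark 1

Use the single-block problem of Appendix C.3 with $\lambda_j=j^{-2}$ and $f_j=j^{-3}$. For a fixed step size $\eta\le1/\kappa$, gradient descent replaces $e^{-t\hat\Sigma}$ by $(\mathrm{Id}-\eta\hat\Sigma)^k$. Since $0\le(1-\eta\lambda)^k\le e^{-\eta k\lambda}$ on $[0,\kappa]$, the bound (6) holds with $t=\eta k$. This proves the empirical claim.

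An oracle method that starts at zero and stays in the span of its first $k$ gradients has residual $P(\mathbb H)f$, where $P$ is a polynomial of degree at most $k$ with $P(0)=1$. Its error is $\sum_jP(\lambda_j)^2f_j^2$.

Let $N=8k^2$, and let $M\ge1$ be the maximum of $|P|$ on $[0,N^{-2}]$. The Markov brothers' inequality gives $|P'|\le2k^2N^2M$ on this interval. Every point of the interval is within $2N^{-3}$ of some $\lambda_j$ with $N\le j\le N^2$. For one such $j$, therefore,
$$
|P(\lambda_j)|\ge M(1-4k^2/N)\ge\tfrac12 .
$$
The error is at least $f_j^2/4\ge N^{-12}/4=ck^{-24}$. ∎
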